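# SHARP PRUNING THRESHOLDS FOR EXPANDER MASKS: EXACT REPRESENTATION WITH WEIGHTS CHOSEN AFTER PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expander masks are attractive for sparse networks partly because their connectivity is hard to destroy. A recent theorem makes this precise for one block construction. If blocks are joined by an expander with normalised second singular value $\nu<1/\sqrt2$, then exact representation of ReLU networks survives the deletion of a fraction $(1-\sqrt2\nu)^2/8$ of the connections between each pair of blocks. How large can this fraction be, and must the deletions be evenly spread? We answer both questions, keeping the assumptions that weights are chosen after the pruning and that the input and output layers are not pruned. The sharp fraction in terms of $\nu$ is $(1-\nu)/4$, for every $\nu\in(0,1)$. If the input and output layers may address any neuron, the same threshold holds for arbitrary regular masks and arbitrarily placed deletions. At any fixed distance below it, the pruned masks represent every ReLU network exactly, with width linear in the number of neurons and nonzero weights per layer and logarithmic depth overhead. At any fixed distance above it, some bounded-degree masks can be disconnected within a bounded number of layers. For the removal of neurons, the sharp threshold is $(1-\nu)/(1+\nu)$. Finally, the largest fraction of connections that wide $m$-regular masks can lose is $1/4-\Theta(m^{-1/2})$, and Ramanujan masks attain this order.

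## 1 INTRODUCTION

This paper concerns the amount of damage that a sparse architecture can sustain before it loses expressivity. Expanders have been proposed as layers of sparse networks [19], and their spectral properties have been related experimentally to the accuracy of pruned networks [18]. The recent paper [4] supports this practice with a representation theorem. It constructs a three-regular expander mask $A_n$ that represents ReLU networks exactly, with polylogarithmic depth overhead.

The same paper proves a guarantee against pruning [4, Theorem 6.2]. Each neuron is replaced by a block, and each connection by a bipartite expander $Z$ with spectral parameter $\nu<1/\sqrt2$. An adversary may delete a fraction $(1-\sqrt2\nu)^2/8$ of every copy of $Z$, after which suitable weights still give an exact representation. In the example given there, masks of degree 192 tolerate the fraction $1/20$. The result leaves open how far this fraction can be raised. It also relies on a separate budget for each copy of $Z$, which its authors list as a limitation.

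There is an obvious limit to any such guarantee, since the adversary may be able to cut every path from input to output. **We show that, for guarantees based on the spectral parameter, this is the only limit**: exact representation persists, at linear width and logarithmic overhead, up to the fraction at which disconnection becomes possible.

### 1.1 Main results

Throughout, weights are chosen after the pruning, and the input and output layers are not pruned.

- **Exact representation under arbitrarily placed deletions.** Consider any regular masks of width $n$ with spectral parameter at most $\nu$, and unrestricted input and output layers. Delete a fraction $(1-\nu)/4-\varepsilon$ of the connections in each layer. What remains represents every ReLU network with at most $c_\varepsilon n$ neurons and nonzero weights per layer, using $O(\varepsilon^{-1}\log n)$ layers for each of its layers (Corollary 3.2). The same holds if instead a fraction $(1-\nu)/(1+\nu)-\varepsilon$ of the neurons is removed.
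- **Matching prunings.** Neither threshold can be raised for any $\nu\in(0,1)$ (Theorem 4.1). Moreover, every sufficiently wide and deep sequence of $m$-regular masks can be disconnected by deleting a fraction $1/4-1/(128\sqrt m)$ of each layer (Theorem 4.3).
- **The optimal constant for the block construction.** In the model of [4], the condition on the pruning ratio can be weakened to $\varphi\le(1-\nu)/4-\varepsilon$, at a cost of $\lceil\pi/(8\varepsilon)\rceil$ additional layers per layer of the target. The constant $(1-\nu)/4$ is again best possible (Theorem 5.1).

For example, Ramanujan masks of degree six already tolerate the fraction $1/20$, wherever the deletions fall. The first result follows from a statement that needs neither regularity nor eigenvalues: expansion of the sets of one single size is enough (Theorem 3.3).

### 1.2 Relation to earlier work

The closest result is [4, Theorem 6.2]. A longer line of work finds useful structure in a damaged undirected expander, such as a long path [3] or a large expanding subgraph [21]; see the survey [13]. Applying such results layer by layer does not give a guarantee independent of depth, because the neurons discarded in one layer are additional faults for the next. Leighton and Maggs [14] route around worst-case faults in multibutterflies, but charge the loss of terminals to the total number of faults. Our adversary receives a new linear budget in every layer.

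The constant $1/4$ has a precedent in the density Turán problem, where the critical density for a single transversal path tends to $3/4$ with its length [16]. We obtain a whole network in place of one path, inside a sparse host. The correction of order $m^{-1/2}$ is a layered analogue of Alon's bound on edge expansion [2]. Our threshold for neurons uses Tanner's inequality [20].

Routing in logarithmic depth is known under strong expansion of all small sets [9, 17], a property that pruning destroys. We use instead Haxell's theorem on independent transversals [11, 12]. Hall-type theorems of this kind were applied to disjoint paths in expanders by Bucić and Montgomery [7] and by Bucić, He, Huang and Saranurak [6]. The thinning of a set of sources in Lemma A.1 also follows an idea used in [7].

Guarantees for weights or circuits fixed before the faults concern a different problem. See [8] for error bounds in neural networks and [5] for adversarially fault-tolerant circuits.

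**Organisation.** Section 2 sets up the model. Section 3 gives the representation theorems, Section 4 the matching prunings, and Section 5 the result for block masks. Section 6 discusses limitations, and the appendices contain the proofs.

## 2 Networks, masks, and the threshold question

**Network model.** We follow the notation of [4]. On an input $x\in[0,1]^d$, a network of width $n$ with $L$ hidden layers computes

$$h^{(0)}=x,\qquad h^{(\ell)}=\mathrm{ReLU}(W_\ell h^{(\ell-1)}+b_\ell),\qquad F(x)=a^\top h^{(L)}+c.$$

For $2\le\ell\le L$, the matrix $W_\ell$ must vanish outside a mask $M_\ell\in\{0,1\}^{n\times n}$, whose columns are inputs and whose rows are outputs. We call $(M_2,\dots,M_L)$ a *stack*.

Except in Section 5, $W_1$ and $a$ are unrestricted. We use them only to copy each coordinate to one neuron and to read two neurons, but the choice of these neurons depends on the pruning. Some such freedom is necessary. In a regular stack, a coordinate that can enter only $\varphi n$ neurons is lost when a fraction $\varphi$ of $M_2$ is deleted.

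**Masks and cuts.** A mask is *$m$-regular* if all its row and column sums equal $m\ge1$. Its *spectral parameter* $\nu(M)$ is the second largest singular value of $M/m$. It is *Ramanujan* if $\nu(M)\le2\sqrt{m-1}/m$. For a set $S$ of inputs and a set $U$ of outputs, let $e_M(S,U)$ be the fraction of all $mn$ connections that lead from $S$ to $U$. If $|S|=sn$ and $|U|=un$, the expander mixing lemma gives

$$e_M(S,U)\ge su-\nu(M)\sqrt{s(1-s)u(1-u)}.\tag{2.1}$$

**Definition 2.1 (Pruning).** A pruning has *connection ratio* at most $\varphi$ if it deletes at most a fraction $\varphi$ of the connections of each mask. It has *neuron ratio* at most $\psi$ if it instead removes at most $\psi n$ neurons from each of the layers $2,\dots,L$. It *disconnects* the stack if no path remains from the first hidden layer to the last.

A disconnected stack computes only constants, so it cannot approximate $x\mapsto x_1$ with error below $1/2$.

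**Definition 2.2 (Barrier).** For a regular mask $M$ and $0\le k\le n$, put

$$\beta_k(M)=\min\{e_M(S,U):|S|=k,\ |U|=n-k\},\qquad\beta(M)=\max_k\beta_k(M).$$

We call $\beta(M)$ the *barrier* of $M$.

Thus $\beta_k$ is the least cost of confining $k$ neurons to $k$ neurons of the next layer. By (2.1), and by averaging over $U$,

$$\frac{1-\nu(M)}4-\frac1{4n^2}\le\beta_{\lfloor n/2\rfloor}(M)\le\beta(M)\le\frac14.\tag{2.2}$$

A *target of size $(w,E,D)$* is a ReLU network on $[0,1]^d$ with an affine scalar output, $D$ hidden layers of width at most $w\ge d$, and at most $E$ nonzero weights in each layer, the output layer included. The letter $C$ denotes a sufficiently large absolute constant, and $0<\varepsilon\le1$ throughout.

## 3 Exact representation below the threshold

We begin with the theorem in terms of the barrier, then derive its spectral form and describe the argument.

**Theorem 3.1 (Exact representation below the barrier).** *Let $M_2,\dots,M_L$ be regular masks of width $n$. Suppose that, for some $k$, we have $\beta_k(M_\ell)\ge\varphi+\varepsilon$ for all $\ell$, and that*

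$$n\ge C\varepsilon^{-14}(w+E),\qquad L\ge C\varepsilon^{-1}(D+1)\log n.\tag{3.1}$$

*For every pruning with connection ratio at most $\varphi$ and every target of size $(w,E,D)$, some network on the pruned stack equals the target on $[0,1]^d$. Its parameters are $0$, $\pm1$, biases of the target, and absolute values of weights of the target.*

**Corollary 3.2 (Spectral thresholds).** *Let $0<\nu<1$, let $M_2,\dots,M_L$ be regular masks with $\nu(M_\ell)\le\nu$, and assume (3.1). The conclusion of Theorem 3.1 holds for every pruning with*

$$\text{connection ratio at most }\ \frac{1-\nu}4-\varepsilon,\qquad\text{or with neuron ratio at most }\ \frac{1-\nu}{1+\nu}-\varepsilon.$$

The masks may differ from layer to layer, and the bounds do not depend on their degrees. In particular, the three-regular mask $A_n$ of [4] tolerates a constant fraction of deletions without being expanded into blocks. For bounded degree and bounded $D$, logarithmic depth is necessary even without pruning if the output reads only two neurons [4, Proposition I.1].

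A pruned mask need not be an expander, since a constant fraction of its neurons may have lost all their connections. The following property is all that we use.

**Theorem 3.3 (Expansion at one scale suffices).** *Let $M_2,\dots,M_L$ be arbitrary masks of width $n$, and let $1\le k\le n$. Suppose that in each mask every set of $k$ inputs has at least $k+\varepsilon n$ neighbours. If (3.1) holds, the stack represents every target of size $(w,E,D)$ exactly, with parameters as in Theorem 3.1.*

**How the representation works.** We measure a set of forbidden neurons by its *width*, the size of its largest intersection with a layer. A path then has width one, however long it is.

The first step shows that, outside any set of small linear width, some neuron is connected to linearly many neurons at logarithmic distance in both directions. The second step removes a set that minimises the number of connected pairs plus a multiple of its width. By minimality, any further set of width $j$ separates only $O(jn)$ of the pairs that remain connected, and this holds for every $j$. We have thus recovered robustness at all scales from expansion at one.

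The third step joins these pieces into a chain whose constants do not deteriorate with depth. Finally, each neuron of the target becomes a pair of trees rooted on the chain, and Haxell's theorem connects their leaves by disjoint paths. Appendix A gives the details.

## 4 Disconnection above the threshold

**Theorem 4.1 (Both spectral thresholds are sharp).** *Let $0<\nu<1$ and $q=\lceil2/\varepsilon\rceil$. There is a degree $m$ such that the following hold for arbitrarily large widths.*

*(a) There is an $m$-regular mask with spectral parameter at most $\nu$ such that a stack of $q$ identical copies is disconnected by a pruning with connection ratio at most $(1-\nu)/4+\varepsilon$.*

*(b) There is a stack of $q$ masks, each $m$-regular with spectral parameter at most $\nu$, that is disconnected by a pruning with neuron ratio at most $(1-\nu)/(1+\nu)+\varepsilon$.*

Further layers cannot repair a disconnected stack. The transition is therefore abrupt: on one side every target is represented at linear width, and on the other only constants may remain.

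For an individual bipartite graph, the barrier plays the role of the threshold. Permuting the columns of a mask preserves every $\beta_k$, so Theorem 3.1 covers all stacks of such copies. The converse also holds.

**Proposition 4.2 (The barrier is sharp).** *Let $n\ge1/\varepsilon$. For every regular mask $M$ of width $n$, some stack of $\lceil2/\varepsilon\rceil$ column-permuted copies of $M$ is disconnected at connection ratio at most $\beta(M)+\varepsilon$. Every stack of $\lceil2/\varepsilon\rceil$ regular masks of width $n$ is disconnected at connection ratio at most $1/4+\varepsilon$.*

Even fully connected layers thus have threshold $1/4$. Sparse masks fall short of this value by an amount governed by their degree.

**Theorem 4.3 (The price of degree $m$).** *For every $m\ge1$ and all sufficiently large $n$, every stack of $2\lceil256\sqrt m\rceil$ masks that are $m$-regular of width $n$ is disconnected by a pruning with connection ratio at most*

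$$\frac14-\frac1{128\sqrt m}.$$

Arbitrarily wide Ramanujan masks exist for every $m\ge3$ [15]. By Corollary 3.2 they tolerate every ratio below $1/4-\sqrt{m-1}/(2m)$. Their loss relative to dense layers is therefore optimal up to a constant factor.

## 5 Block-wise pruning

We now return to the model of [4]. Let $Z$ be a regular $r\times r$ mask with spectral parameter at most $\nu$. Each neuron becomes a block of $r$ neurons, and each hidden mask is $A_n\otimes Z$, where $n\ge32$ is a power of two. Every input coordinate is copied to all of its own block, and the output may read any neuron of two prescribed blocks. A pruning has *block-wise ratio* at most $\varphi$ if it deletes at most a fraction $\varphi$ of each copy of $Z$.

The targets are the *bounded fan-in networks* of [4, Definition 2.2], in which fan-in and fan-out are at most two. We write $S_n=O(\log^2n)$ for the routing overhead in [4, Theorem 3.1].

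**Theorem 5.1 (Optimal block-wise tolerance).** *Let $0<\nu<1$ and $\varphi\le(1-\nu)/4-\varepsilon$. After any pruning of the masks $A_n\otimes Z$ with block-wise ratio at most $\varphi$, every bounded fan-in network of depth $T$, with width and input dimension at most $n/2$, is represented exactly with*

$$L=1+(T+1)S_n+T\lceil\pi/(8\varepsilon)\rceil$$

*hidden layers. Conversely, for every $\varphi>(1-\nu)/4$ there is a regular $Z$ with spectral parameter at most $\nu$ for which a pruning with block-wise ratio at most $\varphi$ disconnects all sufficiently deep stacks.*

For the degree-64 example of [4], where $\nu<1/4$, every ratio below $3/16$ is now admissible. The ratio $1/6$ costs 19 additional layers per layer of the target.

**Why merging is the difficulty.** Below the threshold, a value held by half of a block can be passed to half of the next block. Two values may, however, arrive on almost disjoint halves, so that very few neurons can combine them. We let both values travel on inside the same block, and combine them wherever they meet.

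**Lemma 5.2 (Two halves merge).** *Consider $\tau=\lceil\pi/(8\varepsilon)\rceil$ consecutive copies of $Z$, each missing at most a fraction $(1-\nu)/4-\varepsilon$ of its connections. Let $X_0,Y_0$ be sets of at least $r/2$ neurons in the initial layer, and let $X_t,Y_t$ be the sets they reach in $t$ steps. Then $|X_\tau\cap Y_\tau|\ge r/2$.*

The proof, in Appendix C, builds a triangle from the sizes of the four cells determined by $X_t$ and $Y_t$. One of its angles grows by at least $8\varepsilon$ at each step until the intersection reaches half of the block.

## 6 Discussion

The pruning guarantee of [4] can be raised to $(1-\nu)/4$ and no further. With unrestricted input and output layers, neither the block structure nor the even spreading of deletions is needed. At a given degree, Ramanujan masks come as close to the resilience of dense layers as any regular masks do, up to a constant factor in the shortfall.

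**Limitations.** The weights depend on the pruning, so nothing is claimed for a trained network whose weights stay fixed. We prove that the weights exist and do not give an efficient algorithm for finding them. The constant and the exponent 14 in (3.1) are not optimised, and the resulting width is much larger than in the unpruned construction of [4]. Sharpness refers to all masks with a given spectral parameter, or to all column-permuted copies of a given mask. A particular stack may tolerate more.

**Open questions.** What is the correct dependence of the width on $\varepsilon$? What is the best constant in front of $m^{-1/2}$? Can exact representation with polylogarithmic overhead survive arbitrarily placed deletions when the weights are fixed first and the output is decoded by majority?

## AI USE STATEMENT

The results and text of this paper were produced by a language model. The proofs have not been machine-checked.

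## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively, and state the external theorems they use.

## A EXPANSION AT ONE SCALE AND EXACT REPRESENTATION

Sections A.1–A.3 assume the hypothesis of Theorem 3.3. We view the stack as a directed graph $H$ with layers of $n$ vertices. For a vertex set $O$, its width $\|O\|$ is the size of its largest intersection with a layer. Width is subadditive. Put

$$h=\lceil4\varepsilon^{-1}\ln n\rceil+1,\qquad\gamma=\varepsilon^2/8,\qquad\kappa=k+\varepsilon n/2,\qquad\Lambda=16/(\varepsilon\gamma^2).$$

The hypothesis implies $k+\varepsilon n\le n$. It also holds for the reversed graph, with $k$ replaced by

$$k'=\lfloor n-k-\varepsilon n\rfloor+1.$$

Indeed, at most $k-1$ vertices can have no edge into a given set of $k'$ vertices of the next layer, because $n-k'<k+\varepsilon n$. That set therefore has at least $n-k+1\ge k'+\varepsilon n$ in-neighbours.

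### A.1 Vertices with large reach

**Lemma A.1 (Thinning the sources).** *Let $V_0,\dots,V_t$ be consecutive layers with $t\ge h$, and let $\|O\|\le\varepsilon n/4$. Let $S\subseteq V_0\setminus O$ and $U\subseteq V_t$ satisfy $|S|\ge k$ and $|U|\le k+\varepsilon n/2$. Then some vertex of $S$ reaches at least $\gamma n$ vertices of $V_t\setminus U$ in $H-O$.*

*Proof.* All paths are taken in $H-O$. We construct $S=S_0\supseteq S_1\supseteq\dots\supseteq S_{t-1}$ so that $S_i$ reaches at least $k$ vertices of $V_i$.

Such a set $S_i$ reaches at least $k+3\varepsilon n/4$ vertices of $V_{i+1}$. Assign each of these vertices to one source in $S_i$ that reaches it. Form $S_{i+1}$ by discarding the $\lfloor\varepsilon|S_i|/2\rfloor$ sources with the fewest assigned vertices. Together they are assigned at most $\varepsilon n/2$ vertices, so the invariant is preserved.

While $|S_i|\ge2/\varepsilon$, we have $|S_{i+1}|\le(1-\varepsilon/4)|S_i|$. The choice of $h$ thus gives $|S_{t-1}|<2/\varepsilon$. This set reaches at least $k+3\varepsilon n/4$ vertices of $V_t$, of which at least $\varepsilon n/4$ lie outside $U$. One of its members reaches at least $\varepsilon^2n/8$ of those. □

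**Lemma A.2 (Two completely connected sets).** *Let $V,V'$ be layers, with $V'$ at least $2h$ steps after $V$, and let $\|O\|\le\varepsilon n/4$. Let $S\subseteq V$ and $U\subseteq V'$ satisfy $|U|\le\kappa\le|S|$. There are sets $X\subseteq S$ and $Y\subseteq V'\setminus U$, each of size at least $\gamma n$, such that every vertex of $X$ reaches every vertex of $Y$ in $H-O$.*

*Proof.* Take an intermediate layer at distance at least $h$ from both ends, and consider its vertices outside $O$. By Lemma A.1, at most $k-1$ of them fail to reach $\gamma n$ vertices of $V'\setminus U$.

Since $|V\setminus S|\le n-\kappa<k'+\varepsilon n/2$, the same lemma applies in the reversed graph. It shows that at most $k'-1$ of them fail to be reached from $\gamma n$ vertices of $S$.

As $(k-1)+(k'-1)+\varepsilon n/4<n$, some vertex has both properties. Let $X$ and $Y$ be the two sets connected through it. □

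### A.2 A chain that is robust at all scales

**Lemma A.3 (Stable pairs).** *For any two layers $V,V'$ there is a set $O^*$ with $\|O^*\|\le\varepsilon n/4$ and the following property. Call a pair in $V\times V'$ stable if it is joined by a path in $H-O^*$. Then, for every vertex set $O$, at most $(4n/\varepsilon)\|O\|$ stable pairs have no path in $H-O$.*

*Proof.* Let $\Phi(O)$ count the pairs in $V\times V'$ joined in $H-O$. Choose $O^*$ to minimise

$$\Phi(O)+(4n/\varepsilon)\|O\|.$$

Comparison with the empty set gives $(4n/\varepsilon)\|O^*\|\le n^2$. Comparison with $O^*\cup O$ gives

$$\Phi(O^*)-\Phi(O^*\cup O)\le(4n/\varepsilon)\|O\|.$$

Every stable pair with no path in $H-O$ is counted on the left. □

**Lemma A.4 (Relay sets).** *Let $V^0,\dots,V^N$, with $N\ge1$, be layers in increasing order, successive ones at least $2h$ steps apart. There are sets $R_i\subseteq V^i$ with $|R_i|\ge\gamma^2n$ such that the following holds for every vertex set $O$.*

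*Call $v\in R_i$ free if, in $H-O$, it reaches more than half of $R_{i+1}$ (when $i<N$) and is reached from more than half of $R_{i-1}$ (when $i>0$). Then at most $\Lambda\|O\|$ vertices of each $R_i$ are not free.*

*Proof.* Apply Lemma A.3 separately to each pair $V^i,V^{i+1}$. We first choose the sets $R_i$ so that all pairs in $R_i\times R_{i+1}$ are stable.

We construct families $\mathcal Y_i$ of disjoint subsets of $V^i$, each subset of size at least $\gamma n$, whose union has size at least $\kappa$. Such a family has at most $1/\gamma$ members. Start with $\mathcal Y_0=\{V^0\}$.

Given $\mathcal Y_i$, let $S$ be its union, and build $\mathcal Y_{i+1}$ one member at a time. While the union $U$ of the members chosen so far has size less than $\kappa$, apply Lemma A.2 with the set $O^*$ of this pair of layers. It gives $X\subseteq S$ and $Y\subseteq V^{i+1}\setminus U$ with all pairs in $X\times Y$ stable. Add $Y$ to $\mathcal Y_{i+1}$. Some member of $\mathcal Y_i$ contains at least $\gamma^2n$ vertices of $X$. Call it the parent of $Y$, and write $X(Y)$ for its intersection with $X$.

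Now choose any $Y_N\in\mathcal Y_N$, and let $Y_i$ be the parent of $Y_{i+1}$ for $i=N-1,\dots,0$. Put $R_N=Y_N$ and $R_i=X(Y_{i+1})\subseteq Y_i$. These sets have the required size. All pairs in $R_i\times R_{i+1}\subseteq X(Y_{i+1})\times Y_{i+1}$ are stable.

A vertex of $R_i$ that is not free belongs to at least $\gamma^2n/2$ stable pairs separated by $O$, on one of its two sides. Each side has at most $(4n/\varepsilon)\|O\|$ such pairs. Hence there are at most $16\|O\|/(\varepsilon\gamma^2)$ such vertices. □

Free vertices lie outside $O$. Moreover, every free vertex of $R_i$ reaches every free vertex of $R_{i+2}$ in $H-O$, because two strict majorities of $R_{i+1}$ intersect.

### A.3 Proof of Theorem 3.3

We use the following theorem of Haxell [11, 12]; see also [1].

**Theorem A.5 (Independent transversals).** *Let the vertices of a finite graph be partitioned into classes $\mathcal P_e$. Suppose that no independent set meets every class. Then there are a nonempty set $I$ of indices and a set $\mathcal D$ of at most $2(|I|-1)$ vertices such that every vertex of $\bigcup_{e\in I}\mathcal P_e$ has a neighbour in $\mathcal D$.*

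**A normal form.** Split each hidden layer $z\mapsto\mathrm{ReLU}(Wz+b)$ of the target into two levels. The first consists of the *sum neurons*

$$p_j=\sum_{i:W_{ji}>0}|W_{ji}|z_i,\qquad p'_j=\sum_{i:W_{ji}<0}|W_{ji}|z_i.$$

The second consists of the *difference neurons* $\mathrm{ReLU}(p_j-p'_j+b_j)$. The output layer contributes a final level of two sum neurons $p,p'$, and the target equals $p-p'+c$.

With the inputs as level 0, the levels are $0,\dots,D'$, where $D'=2D+1$. All values are nonnegative. Each level has at most $B=2(w+E)$ neurons and at most $B$ incoming connections.

Put $K=\lceil4\Lambda\rceil$. Since $K\Lambda/\gamma^2=O(\varepsilon^{-14})$, condition (3.1) ensures

$$3KB\Lambda<\gamma^2n,\qquad L-1\ge8D'h.\tag{A.1}$$

Apply Lemma A.4 with $N=4D'$, taking $V^0$ and $V^N$ to be the first and last hidden layers.

**Placing the neurons.** A neuron at level $j$, with fan-in $d^-$ and fan-out $d^+$, receives a *hub*. This consists of a root in $R_{4j}$, a tree directed towards the root with $Kd^-$ leaves in $R_{4j-1}$, and a tree directed away from the root with $Kd^+$ leaves in $R_{4j+1}$. A tree with no leaves is omitted. The hub has width at most $1+K(d^-+d^+)$, so the hubs of one level have total width at most $3KB$.

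Choose the hubs of a level one at a time, letting $O$ be the union of those already chosen. By Lemma A.4 and (A.1), the set $R_{4j}$ contains a free vertex, which we take as the root. In $H-O$ it is connected to more than $\gamma^2n/2>KB$ vertices of each adjacent relay set. Take search trees from it in the two directions, and keep the branches to the required numbers of leaves. The resulting hubs are disjoint. Hubs of different levels occupy different layers.

**Placing the connections.** Consider the connections from level $j$ to level $j+1$. For each connection $e$, reserve a set $X_e\subseteq R_{4j+1}$ of $K$ leaves in the hub of its tail. Likewise reserve a set $Y_e\subseteq R_{4j+3}$ of $K$ leaves in the hub of its head. All these sets can be chosen disjoint.

Let $\mathcal P_e$ be the set of paths from $X_e$ to $Y_e$. Declare two paths of different classes adjacent if they share a vertex. We claim that there are disjoint paths, one from each class.

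If not, take $I$ and $\mathcal D$ from Theorem A.5, and let $O$ be the union of the paths in $\mathcal D$. Then $\|O\|\le2(|I|-1)$. At most $4\Lambda(|I|-1)<K|I|$ vertices of $R_{4j+1}\cup R_{4j+3}$ are not free. For some $e\in I$, fewer than $K$ of them lie in $X_e\cup Y_e$, so both $X_e$ and $Y_e$ contain a free vertex. These two vertices are joined by a path avoiding $O$. This path belongs to $\mathcal P_e$ and has no neighbour in $\mathcal D$, a contradiction.

The chosen paths run from $V^{4j+1}$ to $V^{4j+3}$, so they meet the hubs only at their endpoints.

**Assigning the weights.** In every tree, keep only the branches to leaves used by the chosen paths. Give weight one to all edges of these trees and paths, and set all other hidden weights and biases to zero. Then make two changes.

1. For a connection into a sum neuron, put its weight $|W_{ji}|$ on the first edge of its path.
2. For a difference neuron, find the first vertex where the two branches of its incoming tree meet. Give this vertex the weights $1$ and $-1$ on the two branches, and the bias $b_j$.

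The input layer copies each coordinate to the root of its hub. All transported values are nonnegative, so ReLU leaves them unchanged. By induction over the levels, each root holds the value of its neuron. The output layer reads $p-p'+c$ from the last two roots. □

### A.4 Consequences for pruning

*Proof of Theorem 3.1.* Fix a mask and a set $S$ of $k$ inputs. Let $U$ be the set of outputs with no surviving connection from $S$, so that $e_{M_\ell}(S,U)\le\varphi$.

Suppose $|U|>n-k-\varepsilon n$. Adding fewer than $\varepsilon n$ outputs to $U$ gives a set of size at least $n-k$. Each output carries a fraction $1/n$ of the connections, so $\beta_k(M_\ell)<\varphi+\varepsilon$, contrary to the hypothesis. Hence $S$ has at least $k+\varepsilon n$ neighbours in the pruned mask, and Theorem 3.3 applies. □

*Proof of Corollary 3.2.* Condition (3.1) gives $\varepsilon n\ge2$. For connections, use (2.2) and apply Theorem 3.1 with $\varepsilon/2$, enlarging $C$.

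For neurons, put $k=\lceil\nu n/(1+\nu)\rceil$. Let $S$ be a set of $k=sn$ inputs, and let $un$ be the number of its non-neighbours in the unpruned mask. By (2.1), $su\le\nu^2(1-s)(1-u)$. Since $s>0$ and $s\ge\nu(1-s)$, this forces $u\le\nu(1-u)$. Thus $S$ has at least $n/(1+\nu)$ neighbours.

Delete all connections entering removed neurons. The set $S$ keeps at least

$$\frac n{1+\nu}-\Big(\frac{1-\nu}{1+\nu}-\varepsilon\Big)n=\frac{\nu n}{1+\nu}+\varepsilon n\ge k+\frac{\varepsilon n}2$$

neighbours, so Theorem 3.3 applies with $\varepsilon/2$. Its construction puts a nonzero hidden bias only on neurons with two incoming connections. The removed neurons therefore output zero and can be omitted. □

## B PRUNINGS THAT DISCONNECT

To disconnect a stack by deleting connections, it suffices to mark each neuron as *live* or *dead*, with the first layer entirely live and the last entirely dead. We then delete every connection from a live neuron to a dead one.

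### B.1 Sharpness of the spectral thresholds

We use a consequence of Friedman's theorem [10]. For every $g\ge3$ and all sufficiently large even $p$, there is a simple $g$-regular graph on $p$ vertices whose adjacency matrix has norm at most $3\sqrt g$ on $\mathbf1^\perp$.

**Lemma B.1 (Realising a quotient).** *Let $\nu>0$, and consider finitely many rational doubly stochastic $q\times q$ matrices with second singular value at most $\nu$. There is an $m$ such that, for all large even $p$, each such matrix $Q$ has an associated $m$-regular mask of width $qp$ with spectral parameter at most $\nu$. Its neurons form $q$ groups of size $p$, and each neuron of input group $a$ has $mQ_{ba}$ connections to output group $b$.*

*Proof.* Choose $m$ so that $3q/\sqrt m\le\nu$ and every nonzero $mQ_{ba}$ is an integer at least three. For block $(b,a)$, use the adjacency matrix of a graph as above with degree $mQ_{ba}$, or the zero matrix if $Q_{ba}=0$.

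The resulting mask and its transpose preserve the vectors that are constant on groups. On this subspace the mask acts as $mQ$. On its orthogonal complement, each block has norm at most $3\sqrt m$, so the mask has norm at most $3q\sqrt m\le\nu m$. □

*Proof of Theorem 4.1.* We specify the matrices $Q$ and apply Lemma B.1 to all of them. In both parts, the successive masks are indexed by $i=q,\dots,1$. Mask $i$ reduces the part of a layer reachable from the input from at most the first $i$ groups to at most the first $i-1$.

(a) Take a rational $\nu'\ge0$ in $[\nu-\varepsilon,\nu]$, and let $Q=\nu'I+(1-\nu')\mathbf1\mathbf1^\top/q$. Its second singular value is $\nu'$. In mask $i$, delete all connections from groups $1,\dots,i$ to groups $i,\dots,q$. The deleted fraction is at most

$$\frac1q+(1-\nu')\frac{i(q-i)}{q^2}\le\frac\varepsilon2+\frac{1-\nu+\varepsilon}4\le\frac{1-\nu}4+\varepsilon.$$

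(b) Put $\psi_0=(1-\nu)/(1+\nu)$ and $j=\lceil\psi_0q\rceil$. We remove at most $j+1$ groups per layer, a fraction at most $\psi_0+2/q\le\psi_0+\varepsilon$.

If $i+j\ge q$, take $Q=\mathbf1\mathbf1^\top/q$ and remove the output groups $i,\dots,q$. Otherwise take

$$Q_{ba}=\begin{cases}1/(i+j),&a\le i,\ b\le i+j,\\0,&a\le i,\ b>i+j,\\ j/\big((q-i)(i+j)\big),&a>i,\ b\le i+j,\\1/(q-i),&a>i,\ b>i+j.\end{cases}$$

The first $i$ groups feed only the first $i+j$, so it suffices to remove the output groups $i,\dots,i+j$.

This matrix is doubly stochastic and has rank two. Its squared second singular value is therefore $\|Q\|_F^2-1$. With $i'=q-i-j$ we have $ii'\le(q-j)^2/4$, and

$$\|Q\|_F^2-1=\frac{ii'}{ii'+jq}\le\Big(\frac{q-j}{q+j}\Big)^2\le\Big(\frac{1-\psi_0}{1+\psi_0}\Big)^2=\nu^2.\qquad\square$$

### B.2 Sharpness of the barrier

*Proof of Proposition 4.2.* Suppose that the current live set $S$ has size $k>0$. Permute the columns of $M$ so that $S$, together with some set $U$ of $n-k$ outputs, attains $\beta_k(M)$. Mark as dead the set $U$ and $\min\{k,\lfloor\varepsilon n\rfloor\}$ further outputs.

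This costs a fraction at most $\beta(M)+\varepsilon$. The live set either becomes empty or shrinks by $\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. It is thus empty after $\lceil2/\varepsilon\rceil$ masks.

For the second statement, let $U$ instead consist of the $n-k$ outputs with the fewest connections from $S$. Then $e_{M_\ell}(S,U)\le k(n-k)/n^2\le1/4$, and no permutation is needed. □

### B.3 Masks of a given degree

*Proof of Theorem 4.3.* Let $N=\lceil256\sqrt m\rceil$, number the layers $0,\dots,2N$, and put $\alpha_i=1-i/N$. Make each neuron of layer $2i$ live independently with probability $\alpha_i$.

For a neuron $v$ of layer $2i+1$, let $X$ count its live in-neighbours and $Y$ its dead out-neighbours. These are independent binomial variables with means $m\alpha_i$ and $m(1-\alpha_{i+1})$. Put

$$\xi_X=\operatorname{sgn}(X-\mathbb EX)-\mathbb E\operatorname{sgn}(X-\mathbb EX),$$

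and define $\xi_Y$ likewise. Then $\mathbb E\xi_X=0$, $|\xi_X|\le2$, and $\mathbb E[X\xi_X]=\mathbb E|X-\mathbb EX|$.

Set $\lambda=1/16$ if both $\alpha_i$ and $\alpha_{i+1}$ lie in $[1/4,3/4]$, and $\lambda=0$ otherwise. Using a fresh coin, make $v$ live with probability $\alpha_i+\lambda(\xi_X-\xi_Y)$, which lies in $[0,1]$. The expected numbers of deleted connections entering and leaving $v$ are, respectively,

$$m\alpha_i(1-\alpha_i)-\lambda\,\mathbb E|X-\mathbb EX|,\qquad m\alpha_i(1-\alpha_{i+1})-\lambda\,\mathbb E|Y-\mathbb EY|.\tag{B.1}$$

If $\lambda=0$, both are at most $m(3/16+1/N)$.

If $\lambda=1/16$, each of $X,Y$ has success probability $p\in[1/4,3/4]$ and variance $\sigma^2\ge3m/16$. Its fourth central moment is $3\sigma^4+\sigma^2(1-6p(1-p))\le3\sigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\sigma/\sqrt3\ge\sqrt m/4$.

In both cases, (B.1) shows that the expected fraction deleted from a mask is at most

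$$\frac14+\frac1N-\frac1{64\sqrt m}\le\frac14-\frac3{256\sqrt m}.$$

This fraction is an average of $n$ variables in $[0,1]$, one for each neuron of the adjacent odd layer. Two of them are independent unless their neurons share a neighbour, so the variance is at most $2m^2/n$. For large $n$, Chebyshev's inequality and a union bound over the $2N$ masks give a marking in which every fraction is at most $1/4-1/(128\sqrt m)$. □

## C BLOCK-WISE PRUNING

Let $\varphi=(1-\nu)/4-\varepsilon$. By (2.1), any $r/2$ or more inputs and any $r/2$ or more outputs of $Z$ are joined by at least a fraction $(1-\nu)/4$ of its connections. These cannot all be deleted. Hence:

> (∗) In every pruned copy of $Z$, a set of at least $r/2$ inputs has more than $r/2$ neighbours.

### C.1 Proof of the merging lemma

*Proof of Lemma 5.2.* By (∗), the sets $X_t$ and $Y_t$ always have size at least $r/2$. The neighbours of $X_t\cap Y_t$ lie in $X_{t+1}\cap Y_{t+1}$, so an intersection of size at least $r/2$ remains so. Suppose, for a contradiction, that $|X_t\cap Y_t|<r/2$ for all $0\le t\le\tau$.

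In layer $t$, let $x,a,b,z$ be the fractions of neurons lying in both sets, in $X_t$ only, in $Y_t$ only, and in neither. Put $s=x-z$. The inequalities $a+x\ge1/2$, $b+x\ge1/2$ and $x<1/2$ give

$$a,b>0,\qquad|a-b|\le s<a+b.$$

The function $\theta\mapsto|a-be^{\mathrm i\theta}|$ increases strictly from $|a-b|$ to $a+b$ on $[0,\pi]$. Its Lipschitz constant is at most $\min\{a,b\}\le1/2$. There is thus a unique $\theta_t\in[0,\pi)$ with

$$|a-be^{\mathrm i\theta_t}|=s.$$

We show that $\theta_{t+1}\ge\theta_t+8\varepsilon$ for $t<\tau$. This is impossible, since $8\varepsilon\tau\ge\pi$.

Use primes for the quantities of layer $t+1$, and write $\theta'=\theta_{t+1}$. Identify $\mathbb C$ with the Euclidean plane, and choose a unit vector $\zeta$ with $s'\zeta+a'-b'e^{\mathrm i\theta'}=0$. On both layers, define

$$f(v)=\begin{cases}\zeta,&v\text{ lies in both sets},\\1,&v\text{ lies in }X\text{ only},\\-e^{\mathrm i\theta'},&v\text{ lies in }Y\text{ only},\\-\zeta,&v\text{ lies in neither}.\end{cases}$$

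All values of $f$ are unit vectors, and its mean on layer $t+1$ is zero. Let $u\to v$ be a uniformly random connection of the unpruned $Z$. Applying the singular-value bound to the two coordinates of $f$, followed by Cauchy–Schwarz, gives

$$\mathbb E\langle f(u),f(v)\rangle\le\nu.\tag{C.1}$$

If $u\to v$ survives, then $v$ belongs to each of the two sets to which $u$ belongs. So either $u$ and $v$ have the same type, or $u$ lies in neither set, or $v$ lies in both. In each of these cases,

$$1-\langle f(u),f(v)\rangle=\langle f(v)-f(u),\zeta\rangle.$$

On a deleted connection, the left side exceeds the right by at most four. Taking expectations and using (C.1), we obtain

$$\begin{aligned}4\varepsilon=1-\nu-4\varphi&\le-\mathbb E\langle f(u),\zeta\rangle\\&=-s-\langle a-be^{\mathrm i\theta'},\zeta\rangle\\&\le|a-be^{\mathrm i\theta'}|-|a-be^{\mathrm i\theta_t}|.\end{aligned}$$

Monotonicity and the Lipschitz bound now give $\theta'-\theta_t\ge8\varepsilon$. □

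### C.2 Proof of Theorem 5.1

We use the following facts from [4, Theorem 3.1 and Appendix B.4]. The mask $A_n$ contains the identity. The target has an exact representation on $A_n$ with $1+(T+1)S_n$ hidden layers. In $T$ of these layers each neuron has at most two nonzero incoming weights, and in all other hidden layers it has at most one.

Insert $\tau=\lceil\pi/(8\varepsilon)\rceil$ additional layers after each of these $T$ layers. In the additional layers, use only the copies of $Z$ leading from a block to itself. We maintain the invariant that, after each original layer and any layers inserted after it, at least half of each block holds the value of the corresponding unpruned neuron. This holds in the input layer.

A constant value needs only a bias. A value with one input is computed by more than half of its block, by (∗). It is carried through any additional layers in the same way.

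It remains to treat a value $g=\mathrm{ReLU}(\omega y+\omega'y'+b)$ with two inputs $y,y'\ge0$. Let $X_0$ be the set of neurons of its block with a surviving connection from a correct neuron in the block of $y$. Define $Y_0$ likewise for $y'$. Both sets have size at least $r/2$ by (∗). Let $X_t,Y_t$ be the sets they reach in the additional layers. We arrange that

- the neurons of $X_t\cap Y_t$ hold $g$;
- those of $X_t\setminus Y_t$ hold $y$;
- those of $Y_t\setminus X_t$ hold $y'$.

This is immediate for $t=0$. A neuron of $X_{t+1}\setminus Y_{t+1}$ has a predecessor in $X_t\setminus Y_t$ and copies $y$, and the symmetric case is the same. A neuron of $X_{t+1}\cap Y_{t+1}$ with a predecessor in $X_t\cap Y_t$ copies $g$. Any other neuron of $X_{t+1}\cap Y_{t+1}$ has predecessors holding $y$ and $y'$, and computes $g$ from them.

By Lemma 5.2, at least half of the block holds $g$ after $\tau$ layers, which restores the invariant. At the end, the output layer reads one correct neuron from each of its two blocks.

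For the converse, take $Z$ from Theorem 4.1(a), with an error term small enough that the ratio there is at most the prescribed one. In each layer, apply that theorem's deletion to every copy of $Z$. The live groups then shrink simultaneously in all blocks, and the stack is disconnected. □
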